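# A short proof of the solution set characterizations for nonsmooth semi-infinite programs on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semi-infinite programs whose objective and constraint functions are locally Lipschitz and geodesic pseudoconvex on a finite-dimensional Hadamard manifold. Upadhyay and Sain described the solution set of such a program in fifteen ways, in terms of one known solution and a Karush–Kuhn–Tucker (KKT) multiplier at that solution. We prove all fifteen descriptions by one short argument, using only the definition and first properties of the Clarke subdifferential. The argument shows that every solution minimizes the objective, and each constraint with a positive multiplier, along the whole geodesic through it and the known solution. Separately, we give a short proof that a multiplier exists under the Guignard constraint qualification.

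**Mathematics Subject Classification.** 90C34, 90C46, 90C48.

**Keywords.** Semi-infinite programming, geodesic pseudoconvexity, solution set, Clarke subdifferential, Hadamard manifolds.

## 1. Introduction

A semi-infinite program has finitely many variables and possibly infinitely many constraints; see [11] for a survey. When such a program has several solutions, one would like to recover all of them from a single one by first-order tests.

Mangasarian [12] found such tests for convex programs, and Burke and Ferris [2] treated extended-real-valued convex functions. Jeyakumar, Lee and Dinh [10] obtained tests involving Lagrange multipliers. Nonsmooth pseudoconvex programs were studied by Castellani and Giuli [3] and by Zhao and Yang [16], and quasiconvex programs by Suzuki and Kuroiwa [13] and by Ivanov [8]. On Riemannian manifolds, geodesic convex problems were treated by Barani and Hosseini [1] and, in the semi-infinite case, by Tung, Tam and Singh [14].

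Upadhyay and Sain [15, Theorems 4.2 and 4.5] extended the characterizations of [16] to semi-infinite programs with locally Lipschitz, geodesic pseudoconvex data on Hadamard manifolds. Their proof imports two lemmas on generalized convexity from Chen and Fang [4]. It shows that the feasible set and the solution set are geodesic convex, and then that the Lagrangian is constant on the solution set. It then constructs the required subgradients, for the objective in one theorem and for the constraints in the other. Ivanov's differentiable argument [8, Theorems 2.3 and 3.2] also passes through convexity of the solution set.

We reprove the theorems of Upadhyay and Sain under their standing assumptions, with three simplifications.

First, the one nontrivial consequence of pseudoconvexity that is needed, Lemma 2.3(ii), is proved directly in normal coordinates. The proof uses no mean value theorem, no parallel transport and no limits of subgradients. It replaces the appeal to [15, Lemma 2.17], which is not valid in the generality printed there (Example 4.3).

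Second, convexity of the feasible set and of the solution set plays no part in the characterizations. The KKT equation gives a lower bound along an entire geodesic. This one bound yields both the constancy of the Lagrangian and all the required subgradients.

Third, the objective and the constraints are handled together. The fifteen sets form a $3\times5$ table, and one argument covers every entry.

The characterizations themselves are due to [15], and we also retain two steps used there. One is that nonpositive terms in the KKT equation must vanish individually, which also appears in [8, Lemma 3.7]. The other is the use of pseudoconvexity for the reverse inclusions.

Section 2 contains the definitions and two lemmas. Section 3 derives necessary conditions, and Section 4 proves the characterizations. The complete proof of the main result consists of Lemmas 2.2 and 2.3 and Theorems 3.3 and 4.1. Section 5 concludes.

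## 2. Notations and mathematical preliminaries

Let $H$ be a finite-dimensional Hadamard manifold, with metric $\langle\cdot,\cdot\rangle$. Each map $\exp_p:T_pH\to H$ is a diffeomorphism, and $\exp_p^{-1}q$ is smooth in $(p,q)$. For every geodesic $\gamma:\mathbb R\to H$,

$$\exp_{\gamma(s)}^{-1}\gamma(t)=(t-s)\gamma'(s).\tag{1}$$

For a locally Lipschitz function $g$ on a Euclidean space, put

$$g^\circ(u;h)=\limsup_{w\to u,\ t\downarrow0}\frac{g(w+th)-g(w)}{t}.$$

For a locally Lipschitz function $f:H\to\mathbb R$ and $v\in T_pH$, the Clarke derivative is

$$f^\circ(p;v)=(f\circ\chi^{-1})^\circ(\chi(p);d\chi_pv),$$

where $\chi$ is a chart around $p$. Its value does not depend on the chart. The Clarke subdifferential is

$$\partial_cf(p)=\{\xi\in T_pH\mid\langle\xi,v\rangle\le f^\circ(p;v)\text{ for all }v\in T_pH\}.$$

We use the standard facts [5, 7] that this set is nonempty, compact and convex, and that

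$$f^\circ(p;v)=\max\{\langle\xi,v\rangle\mid\xi\in\partial_cf(p)\}.\tag{2}$$

**Definition 2.1** ([15, Definition 2.14]). A locally Lipschitz function $f:H\to\mathbb R$ is *geodesic pseudoconvex* if, for all $p,q\in H$ and all $\xi\in\partial_cf(p)$,

$$f(q)<f(p)\ \Longrightarrow\ \langle\xi,\exp_p^{-1}q\rangle<0.\tag{P}$$

We use (P) and its contrapositive interchangeably. The first lemma is Fermat's rule.

**Lemma 2.2.** *Let $f:H\to\mathbb R$ be locally Lipschitz and $p\in H$.*

(i) *If $t=0$ is a local minimizer of $t\mapsto f(\exp_p(tv))$, then $\langle\zeta,v\rangle=0$ for some $\zeta\in\partial_cf(p)$.*

(ii) *If $p$ is a local minimizer of $f$, then $0\in\partial_cf(p)$.*

*Proof.* In case (i), taking $w=0$ in the difference quotients of $f\circ\exp_p$ gives $f^\circ(p;\pm v)\ge0$. By (2), the interval $\{\langle\zeta,v\rangle\mid\zeta\in\partial_cf(p)\}$ contains a nonnegative and a nonpositive number, so it contains $0$. In case (ii), the same quotients give $f^\circ(p;v)\ge0$ for every $v$. □

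**Lemma 2.3.** *Let $f:H\to\mathbb R$ be locally Lipschitz and geodesic pseudoconvex.*

(i) *For every geodesic $\gamma$ and $0<s<1$, we have $f(\gamma(s))\le\max\{f(\gamma(0)),f(\gamma(1))\}$.*

(ii) *If $f(q)\le f(p)$, then $\langle\xi,\exp_p^{-1}q\rangle\le0$ for every $\xi\in\partial_cf(p)$.*

*Proof.* (i) Otherwise, by (P) and (1), any element of $\partial_cf(\gamma(s))$ would have negative inner product with both $-s\gamma'(s)$ and $(1-s)\gamma'(s)$. This is impossible.

(ii) If $q$ is not a local minimizer, choose $q_k\to q$ with $f(q_k)<f(q)\le f(p)$. Apply (P) to $q_k$ and pass to the limit.

If $q$ is a local minimizer, then $0\in\partial_cf(q)$, so $q$ is a global minimizer by (P). Put $g=f\circ\exp_q$ and $u=\exp_q^{-1}p$. By (i),

$$g(w-tw)\le\max\{g(0),g(w)\}=g(w)\qquad(w\in T_qH,\ 0<t<1).$$

Let $K$ be a Lipschitz constant of $g$ near $u$. For $w$ near $u$ and small $t>0$,

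$$g(w-tu)-g(w)\le g(w-tu)-g(w-tw)\le Kt\|w-u\|.$$

Hence $g^\circ(u;-u)\le0$. In the chart $\exp_q^{-1}$, the geodesic from $p$ to $q$ is $t\mapsto u-tu$. Therefore $f^\circ(p;\exp_p^{-1}q)=g^\circ(u;-u)\le0$, and (2) gives the claim. □

**Remark 2.4.** We claim no novelty for the statements of these lemmas. Lemma 2.3(i) is the known implication from pseudoconvexity to quasiconvexity; see [4], and [9] for Dini derivatives. Lemma 2.3(ii) is what [15] draws from its Lemmas 2.16 and 2.17. Perturbing the comparison point and treating minimizers separately are familiar devices in generalized convexity; compare [6, 8].

## 3. Necessary optimality conditions for (NSIP)

Let $A$ be an arbitrary nonempty index set, and consider

$$\text{(NSIP)}\qquad\min\ \phi(p)\quad\text{subject to}\quad\psi_l(p)\le0,\quad l\in A.$$

As in [15, Section 3], the functions $\phi,\psi_l:H\to\mathbb R$ are assumed to be locally Lipschitz and geodesic pseudoconvex on $H$. Let $\Omega$ be the feasible set and $S$ the solution set. Fix $\bar p\in S$, and put $A(\bar p)=\{l\in A\mid\psi_l(\bar p)=0\}$.

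A *multiplier at $\bar p$* is a finitely supported family $(\bar\lambda_l)_{l\in A}$ of nonnegative numbers such that

$$0\in\partial_c\phi(\bar p)+\sum_{l\in A}\bar\lambda_l\,\partial_c\psi_l(\bar p),\qquad\bar\lambda_l\psi_l(\bar p)=0\quad(l\in A).\tag{3}$$

We first reprove the existence of multipliers [15, Theorem 3.9]. The characterizations take a multiplier as given, so a reader interested only in them may pass to the paragraph before Theorem 3.3.

**Definition 3.1.** Let $N$ be the convex cone, containing $0$, generated by $\bigcup_{l\in A(\bar p)}\partial_c\psi_l(\bar p)$. Let

$$\mathscr L=\{v\in T_{\bar p}H\mid\langle\eta,v\rangle\le0\text{ for all }\eta\in N\}.$$

Let $\mathscr T$ be the set of limits of sequences $v_k\in T_{\bar p}H$ such that $\exp_{\bar p}(t_kv_k)\in\Omega$ for some $t_k\downarrow0$. The *Guignard constraint qualification* (GCQ) holds at $\bar p$ if $N$ is closed and $\mathscr L\subseteq\operatorname{cl}\operatorname{co}\mathscr T$.

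**Theorem 3.2.** *If* (GCQ) *holds at $\bar p\in S$, then there is a multiplier at $\bar p$.*

*Proof.* Let $V$ be the cone of initial velocities of smooth curves $c:[0,\varepsilon)\to H$ that start at $\bar p$ and stay in $\Omega$. By Lemma 2.3(i), $\Omega$ is geodesic convex. Thus $\exp_{\bar p}^{-1}\Omega\subseteq V$, and so $\mathscr T\subseteq\operatorname{cl}V$.

The midpoint map $m(x,y)=\exp_x(\frac12\exp_x^{-1}y)$ is smooth and symmetric, and $m(x,x)=x$. Its differential at $(\bar p,\bar p)$ is therefore $(u,w)\mapsto(u+w)/2$. Taking midpoints of two curves in $\Omega$ shows that the cone $V$ is convex. Hence (GCQ) gives $\mathscr L\subseteq\operatorname{cl}V$.

For $v=c'(0)\in V$, optimality and the Lipschitz property give

$$\phi(\exp_{\bar p}(tv))=\phi(c(t))+o(t)\ge\phi(\bar p)+o(t).$$

So $\phi^\circ(\bar p;\cdot)\ge0$ on $V$, and by continuity on $\mathscr L$.

The set $\partial_c\phi(\bar p)+N$ is closed and convex. If it did not contain $0$, separation would give $v$ with $\langle\xi+\eta,v\rangle<0$ for all $\xi\in\partial_c\phi(\bar p)$ and $\eta\in N$. Scaling $\eta$ gives $v\in\mathscr L$, while $\eta=0$ gives $\phi^\circ(\bar p;v)<0$, a contradiction. Thus $0\in\partial_c\phi(\bar p)+N$. Collecting terms with the same index, by convexity of each $\partial_c\psi_l(\bar p)$, gives (3). □

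From now on, fix a multiplier $\bar\lambda$ at $\bar p$, and put

$$\widetilde A=\{l\in A\mid\bar\lambda_l>0\},$$

$$C(\bar p)=\{\xi\in\partial_c\phi(\bar p)\mid\langle\xi,\exp_{\bar p}^{-1}q\rangle\ge0\text{ for all }q\in\Omega\}.$$

By (3), $\widetilde A$ is a finite subset of $A(\bar p)$. The next theorem contains [15, Theorem 3.11].

**Theorem 3.3.** *Let $\bar\lambda$ be a multiplier at $\bar p\in S$. There is $\bar\xi\in C(\bar p)$ such that every $p\in S$ satisfies:*

(a) $\langle\bar\xi,\exp_{\bar p}^{-1}p\rangle=0$;

(b) *$\psi_l(p)=0$ for all $l\in\widetilde A$;*

(c) *each of the sets $\partial_c\phi(p)$ and $\partial_c\psi_l(p)$, $l\in\widetilde A$, contains a vector orthogonal to $\exp_p^{-1}\bar p$.*

*In particular, the Lagrangian $\phi+\sum_l\bar\lambda_l\psi_l$ equals $\phi(\bar p)$ on $S$.*

*Proof.* By (3), choose $\bar\xi\in\partial_c\phi(\bar p)$ and $\bar\eta_l\in\partial_c\psi_l(\bar p)$ with

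$$\bar\xi+\sum_{l\in\widetilde A}\bar\lambda_l\bar\eta_l=0.\tag{4}$$

For $q\in\Omega$ and $l\in\widetilde A$ we have $\psi_l(q)\le\psi_l(\bar p)$, so $\langle\bar\eta_l,\exp_{\bar p}^{-1}q\rangle\le0$ by Lemma 2.3(ii). Then (4) gives $\bar\xi\in C(\bar p)$.

Let $p\in S$, $v=\exp_{\bar p}^{-1}p$ and $\gamma(t)=\exp_{\bar p}(tv)$. Let $(f,\xi)$ stand for any of the pairs $(\phi,\bar\xi)$ and $(\psi_l,\bar\eta_l)$, $l\in\widetilde A$. In every case $f(p)\le f(\bar p)$, so $\langle\xi,v\rangle\le0$ by Lemma 2.3(ii). By (4), a combination of these numbers with positive coefficients vanishes. Hence each is zero, which includes (a).

Now $\langle\xi,\exp_{\bar p}^{-1}\gamma(t)\rangle=t\langle\xi,v\rangle=0$, so (P) gives

$$f(\gamma(t))\ge f(\bar p)\ge f(p)\qquad\text{for all }t\in\mathbb R.\tag{5}$$

Since $\gamma(1)=p$, taking $t=1$ gives $f(p)=f(\bar p)$, and hence (b). Moreover, (5) says that $p$ minimizes $f$ along the geodesic $\gamma(1-t)=\exp_p(t\exp_p^{-1}\bar p)$. Lemma 2.2(i) gives (c). □

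**Remark 3.4.** In (5) we read (P) as saying that $f\ge f(\bar p)$ on the image of a half-space. In Euclidean space, this property defines the Greenberg–Pierskalla subdifferential, which underlies the characterizations in [13].

## 4. Characterization of the solution set of (NSIP)

Following [15], put

$$\Omega_2=\{p\in H\mid\psi_l(p)\le0\text{ for all }l\in A\setminus\widetilde A\},$$

$$\Omega_1=\{p\in\Omega_2\mid\psi_l(p)=0\text{ for all }l\in\widetilde A\}.$$

Consider three conditions on the constraints at a point $p$:

- **(F1)** $p\in\Omega_1$.
- **(F2)** $p\in\Omega_2$, and for each $l\in\widetilde A$ some $\eta_l\in\partial_c\psi_l(p)$ satisfies $\langle\eta_l,\exp_p^{-1}\bar p\rangle=0$.
- **(F3)** $p\in\Omega_2$, and for each $l\in\widetilde A$ some $\eta_l\in\partial_c\psi_l(p)$ satisfies $\langle\eta_l,\exp_p^{-1}\bar p\rangle\ge0$.

For $\zeta\in\partial_c\phi(p)$ and $\xi\in C(\bar p)$, write

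$$a=\langle\zeta,\exp_p^{-1}\bar p\rangle,\qquad b=\langle\xi,\exp_{\bar p}^{-1}p\rangle.$$

Each set in the table below consists of the points $p$ that satisfy its row condition and its column condition. The column condition must hold for some $\zeta\in\partial_c\phi(p)$ and, where $b$ occurs, some $\xi\in C(\bar p)$. The numbering is that of [15].

| | $a=0$ | $a\ge0$ | $a=b$ | $a\ge b$ | $a=b=0$ |
|---|---|---|---|---|---|
| (F1) | $S_1$ | $S_2$ | $S_3$ | $S_4$ | $S_5$ |
| (F2) | $S_6$ | $S_7$ | $S_{10}$ | $S_{11}$ | $S_{15}$ |
| (F3) | $S_8$ | $S_9$ | $S_{12}$ | $S_{13}$ | $S_{14}$ |

**Theorem 4.1.** *Let $\phi$ and $\psi_l$, $l\in A$, be locally Lipschitz and geodesic pseudoconvex on $H$, and let $\bar\lambda$ be a multiplier at $\bar p\in S$. Then*

$$S=S_1=S_2=\cdots=S_{15}.$$

*Proof.* Let $p\in S$. By Theorem 3.3, $p$ satisfies all three row conditions, and $a=b=0$ for a suitable $\zeta$ and for $\xi=\bar\xi$. So $p$ lies in all fifteen sets.

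Conversely, let $p$ lie in one of them. Its row condition implies $p\in\Omega$. This is clear for (F1), and under (F2) or (F3), (P) gives $\psi_l(p)\le\psi_l(\bar p)=0$ for $l\in\widetilde A$. Hence $b\ge0$ for every $\xi\in C(\bar p)$, so each column condition implies $a\ge0$. By (P), $\phi(p)\le\phi(\bar p)$, and therefore $p\in S$. □

**Remark 4.2.** The first row is Theorem 4.2 of [15], and the other two rows are its Theorem 4.5. The conditions (3), including complementary slackness, are the standing assumption of [15, Section 4]. The further hypothesis (GCQ) made there is not needed once a multiplier is given.

The proofs also apply when the functions are defined and pseudoconvex only on an open geodesic convex subset of $H$, as in [15, Example 4.7]. One restricts all points to that subset, and (5) then holds on an open interval containing $[0,1]$.

The following example shows why Lemma 2.3(ii) needs a proof of its own.

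**Example 4.3.** On $H=\mathbb R$, the function $\phi(x)=\min\{x,0\}$ is Lipschitz and quasiconvex, and $\partial_c\phi(0)=[0,1]$. Although $\phi(1)\le\phi(0)$, the subgradient $\xi=1$ gives $\xi\cdot(1-0)>0$. So quasiconvexity alone does not imply the inequality of Lemma 2.3(ii), contrary to the statement printed as [15, Lemma 2.17]. That paper applies the statement only to pseudoconvex functions, for which Lemma 2.3(ii) justifies it.

Now impose the single constraint $-x\le0$. Then $S=\Omega=[0,\infty)$ and $\bar\lambda=1$ is a multiplier at $\bar p=0$, but $\Omega_1=\{0\}$. Both functions satisfy (P) for pairs of feasible points. Thus pseudoconvexity on $\Omega$ alone would not suffice in Theorem 4.1.

**Example 4.4.** Let $H=\{(p_1,p_2)\mid p_2>0\}$ be the Poincaré half-plane, and let

$$\phi(p)=\max\{p_1,2p_1\},\qquad\psi_l(p)=-p_1-l\quad(l=0,1,2,\dots).$$

Let $e(p)$ be the gradient of the coordinate $p_1$. Geodesics are vertical lines or semicircles, so $\langle e(p),\exp_p^{-1}q\rangle$ has the sign of $q_1-p_1$. Since $\partial_c\phi(p)\subseteq\{ce(p)\mid1\le c\le2\}$ and $\partial_c\psi_l(p)=\{-e(p)\}$, all the functions satisfy (P).

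At the solution $\bar p=(0,1)$, a multiplier is given by $\bar\lambda_0=1$ and $\bar\lambda_l=0$ for $l\ge1$. Here $\Omega_2=\{p\mid p_1\ge-1\}$. Condition (F3) reads $p_1\ge0$, and the condition $a\ge0$ reads $p_1\le0$. Hence $S=S_9$ is the geodesic $\{p\mid p_1=0\}$.

## 5. Conclusion and future directions

For locally Lipschitz, geodesic pseudoconvex data on a Hadamard manifold, the fifteen characterizations of [15] follow from Lemma 2.3(ii), the KKT equation and Fermat's rule along one geodesic. The constraint qualification serves only to produce a multiplier.

The argument uses no curvature comparison, only the exponential charts and identity (1). It would be interesting to find the appropriate formulation on manifolds where two points may be joined by several geodesics.
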